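# Stochastic Voting, Polarization, and a Logarithmic Median Voter Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the election model of Jones, Sirianni and Fu, a voter chooses a candidate with probability proportional to the inverse $P$-th power of their ideological distance. This article asks what becomes of the median voter theorem under that rule alone, with two candidates on a line, full turnout and no third parties. If the voter density is log-concave, the only possible pure equilibrium is the position that minimizes the mean logarithmic distance to the voters. This position lies between the 31st and 69th percentiles, and we find the sharp bounds. It is an equilibrium for every log-concave electorate if and only if $P\le P_*$, where $P_*\approx2.42$ solves an explicit equation. In that range it is the only equilibrium, pure or mixed. Unimodality is not enough: one decreasing density has no pure equilibrium for any $P>0$. For symmetric two-camp electorates and $P\ge\sqrt2$, we find a necessary and sufficient condition for the median to be an equilibrium, and the condition does not depend on $P$. For two equal, narrow Gaussian camps, the median fails once they are more than about $2.61$ standard deviations apart.

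## I. Introduction

Where do two vote-seeking candidates settle if voters compare them by the ratio of their distances? When each voter picks the nearer candidate, the answer is the median [1, 2]. Jones, Sirianni and Fu [3] use a softer rule, in which a candidate at distance $d$ has appeal $d^{-P}$ and is chosen with probability proportional to that appeal. This is a Luce choice rule [4], and it is also Huff's model of retail competition [5]. They combine it with abstention, extremist third parties and a bimodal electorate, and find numerically, mostly at $P=2$, that candidates can leave the center. Their closed-form results concern the deterministic limit $P\to\infty$. Whether the stochastic rule has a median voter theorem of its own is left open.

Related analytical work has concentrated on turnout. Börgers et al. [6] find discontinuous changes in candidate positions as alienated voters stay home. Wolf and Meir [7] characterize equilibria when voting is costly. In both models, anyone who votes chooses the nearer candidate.

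The theory of probabilistic voting suggests where an equilibrium should be. Hinich [8] showed that randomness can move it away from the median. Coughlin and Nitzan [9], in the result closest to ours, showed that Luce voters with concave utilities lead both candidates to maximize the sum of log-utilities. For the appeal $d^{-P}$, their formula points to the position with the smallest mean log-distance.

The difficulty is existence. The standard theorems assume concave utilities or vote shares, or enough noise to make vote shares concave [9–11], and pure equilibria can disappear as voting becomes deterministic [11, 12]. The appeal $d^{-P}$ falls outside these theorems for every $P$. It is convex on each side of the voter and infinite at the voter's own position. Moreover, convex utilities are known to produce divergence in polarized electorates, as Kamada and Kojima [13] showed in a different probabilistic model.

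We replace concavity of utilities with log-concavity of the electorate, an assumption familiar in voting theory from Caplin and Nalebuff [14]. We then determine exactly which exponents guarantee an equilibrium. The value $P=2$ used in [3] is one of them, and $P=3$ is not. We next turn to polarized electorates and locate the exact point at which the median stops being an equilibrium. Finally, we show that the abstention term of [3] rules out any interior equilibrium with identical platforms. The proofs are in the Appendix.

## II. Methods and Model

### A. Voter Choice

Voter positions have density $f$ and distribution function $F$ on the real line. Blue and red candidates choose positions $b$ and $r$ in a closed interval that contains the support of $f$. In [3] this interval is $[0,1]$, and a voter at $v$ chooses blue, red, abstention or a third party with probabilities proportional to

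$$
u_B=|b-v|^{-P},\quad u_R=|r-v|^{-P},\quad u_A=Q\bigl(1-\bigl||b-v|-|r-v|\bigr|\bigr),\quad u_T=v^{-R}+(1-v)^{-R}. \tag{1}
$$

Throughout, $0<P<\infty$. Except in Section III D, we keep only the first two options. Blue's vote share minus red's is then

$$
D(b,r)=\int f(v)\,\frac{|r-v|^P-|b-v|^P}{|r-v|^P+|b-v|^P}\,dv. \tag{2}
$$

Translating, rescaling or reflecting the ideological axis does not change this game.

### B. Candidate Equilibrium

Each candidate maximizes vote share. We call a position $x$ *unbeaten* if $D(b,x)\le0$ for all $b$, and a *strict winner* if $D(b,x)<0$ for all $b\ne x$.

The game is symmetric and zero-sum in $D$, so every Nash equilibrium has expected margin zero. Hence $(b,r)$ is a pure equilibrium exactly when both positions are unbeaten. If $x$ is a strict winner, every other mixed strategy loses to it, and $(x,x)$ is the only equilibrium, pure or mixed.

### C. Two Kinds of Electorate

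An electorate is *log-concave* if $\ln f$ is concave. Examples include the normal, uniform and exponential densities and their truncations to intervals. Such an electorate has one peak but may be skewed.

A *two-camp electorate* is symmetric about its median $x_0$, with $f(x_0+w)$ first nondecreasing and then nonincreasing for $w\ge0$. We also require $f(x_0+w)=f(x_0)+O(w^2)$ as $w\to0$. The main example is the family in [3],

$$
f\propto \mathcal N\!\left(\tfrac12-\tfrac\alpha2,\sigma^2\right)+\mathcal N\!\left(\tfrac12+\tfrac\alpha2,\sigma^2\right)\quad\text{on }[0,1], \tag{3}
$$

where $\alpha\ge0$ is the split between the camps.

## III. Results

### A. The Logarithmic Center

Define the mean log-distance and the associated Hilbert transform by

$$
U(x)=\int f(v)\ln|v-x|\,dv,\qquad H(x)=\mathrm{p.v.}\!\int\frac{f(v)}{v-x}\,dv .
$$

Our results involve one classical constant. The exponential integral $\mathrm{Ei}(x)=\mathrm{p.v.}\int_{-\infty}^x e^w\,dw/w$ is increasing for $x>0$ and vanishes at $\xi=0.372507\ldots$. The number $\mu=e^\xi=1.451369\ldots$ is the Ramanujan–Soldner constant.

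**Theorem 1.** *Let $f$ be log-concave. Then $U$ has a unique minimizer $x_*$, which is the only zero of $H$ in the interior of the support. It satisfies*

$$
0.3109\ldots=1-\frac1\mu\;\le\;F(x_*)\;\le\;\frac1\mu=0.6890\ldots,
$$

*and the bounds are attained by the exponential density and its mirror image. For every $P>0$, no position other than $x_*$ is unbeaten.*

We call $x_*$ the *logarithmic center*. It is the Coughlin–Nitzan point of this model. At the median, the numbers of voters on the two sides balance. At $x_*$ they balance after each voter is weighted by inverse distance. The percentile bounds are the counterpart of Grünbaum's bounds $1/e$ and $1-1/e$ for the mean [15, 16].

### B. A Sharp Condition for Convergence

Theorem 1 does not say that $x_*$ withstands every challenger. That depends on $P$ through the function

$$
\gamma(P)=2\int_0^\infty\left(1-\frac tP\cdot\frac{(1+t)^P-|1-t|^P}{(1+t)^P+|1-t|^P}\right)dt .
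$$

This function is continuous and strictly increasing, with $\gamma(2)=\pi$ and $\gamma(3)>4$. There is therefore a unique $P_*\in(2,3)$ with

$$
\gamma(P_*)=\gamma_*:=\frac{\mu}{\ln\mu}=3.8962\ldots \tag{4}
$$

Numerically $P_*\approx2.42$. The proofs use only Eq. (4) and $2<P_*<3$.

**Theorem 2.**

*(a) If $0<P\le P_*$, the logarithmic center of every log-concave electorate is a strict winner. Thus $(x_*,x_*)$ is the only equilibrium, pure or mixed.*

*(b) If $P>P_*$, some log-concave electorate on $[0,1]$ has no pure equilibrium.*

For inverse-square voters, the condition in (a) is the inequality $\pi\le\mu/\ln\mu$. If such voters are exponentially distributed, both candidates stand near the 31st percentile, and a candidate who moves to the median loses.

The equilibrium position does not drift toward the median as $P$ grows. If $x_*$ differs from the median of a log-concave electorate, then by dominated convergence the median beats $x_*$ for all large $P$, and no pure equilibrium remains. This is the type of breakdown described in [11, 12]. Theorem 2 gives the exact exponent at which it can first occur.

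Log-concavity cannot be weakened to unimodality, however noisy the voters are.

**Proposition 3.** *The decreasing density $f(v)=1/(2\sqrt v)$ on $(0,1]$ has no pure equilibrium for any $P>0$.*

### C. A Tipping Point for Polarization

For a two-camp electorate, define

$$
I(f)=\int_0^\infty\frac{f(x_0+w)-f(x_0)}{w^2}\,dw ,
$$

where $f=0$ outside its support. This number measures how hollow the center is. It decides whether the median can be beaten by any challenger, near or far.

**Theorem 4.** *Let $f$ be a two-camp electorate.*

*(a) If $I(f)>0$, then for every $P>0$ the median is beaten by all other sufficiently close positions.*

*(b) If $I(f)\le0$ and $P\ge\sqrt2$, the median is a strict winner.*

*The bound $\sqrt2$ is sharp: for every $P<\sqrt2$, some two-camp electorate has $I(f)=0$ and a median that can be beaten.*

**Corollary 5.** *For each $\sigma>0$ there is a threshold $\alpha_c(\sigma)$ such that, for every $P\ge\sqrt2$, the median of the electorate (3) is an equilibrium if and only if $\alpha\le\alpha_c(\sigma)$. The threshold is the unique positive solution of*

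$$
\int_0^{1/2}\frac{e^{-w^2/(2\sigma^2)}\cosh\bigl(\alpha w/(2\sigma^2)\bigr)-1}{w^2}\,dw=2. \tag{5}
$$

*As $\sigma\to0$, $\alpha_c(\sigma)/\sigma\to2\beta_0\approx2.614$, where $\beta_0>0$ solves $\beta_0\int_0^{\beta_0}e^{t^2/2}dt=e^{\beta_0^2/2}$.*

The density (3) develops a central dip at $\alpha=2\sigma$, so the median survives a limited amount of bimodality. For comparison, the deterministic model with third parties in [3] has its first phase change at $\alpha\approx\frac14+8\sigma^2\ln2$. That value tends to $\frac14$ as the camps narrow, while $\alpha_c$ tends to zero. For narrow camps, stochastic choice alone dislodges the median at a much smaller split.

### D. The Role of Abstention

The preceding results omit abstention. In the full model, the abstention term excludes exact convergence whatever the degree of polarization.

**Proposition 6.** *Consider all four options in Eq. (1), with $P,Q,R>0$ and $f$ continuous on $[0,1]$. For every $x\in(0,1)$, a candidate at the profile $(x,x)$ can gain votes by an arbitrarily small move.*

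Thus the regime that the computations of [3] at $Q=30$ classify as convergence cannot be an exact coincidence of platforms at a Nash equilibrium. The proposition gives no lower bound on the separation. Ties are also unstable in the model of Wolf and Meir [7], where tied candidates receive no votes.

## IV. Discussion

The inverse-power rule can look like a harmless smoothing of nearest-candidate voting, but it changes the prediction before turnout enters the model. For log-concave electorates and $P\le P_*$, candidates still converge, although the meeting point can be almost 19 percentile points from the median. For symmetric electorates with a sufficiently hollow center, the median fails at every finite $P$. Both effects arise because a small move is noticed mainly by the voters who stand close to the candidate. A departure from the median in a simulation with this rule should therefore not be attributed automatically to abstention or third parties.

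The analysis has limits. The sharp thresholds concern the two-option model, and we do not determine how third parties shift them. We study Nash equilibria and make no claim about convergence of the adaptive dynamics in [3]. We also do not describe the equilibria beyond the thresholds. Finally, Eq. (2) makes sense with several ideological dimensions, where deterministic voting usually has no pure equilibrium. We leave open whether Theorem 2(a) holds there.

## Appendix: Derivation of the Equilibrium and Its Thresholds

### 1. The Vote Margin Kernel

Put

$$
y(t)=\tfrac12\ln\left|\frac{1+t}{1-t}\right|,\qquad K(t)=\tanh\bigl(Py(t)\bigr),\qquad \psi(z)=\frac1{1+z^P},
$$

with $K(\pm1)=\pm1$. For $h\neq0$, Eq. (2) becomes

$$
D(m+h,m-h)=\int f(m+w)K(w/h)\,dw. \tag{A1}
$$

The kernel $K$ is continuous, odd and strictly increasing on $[0,1]$. It satisfies $K(1/t)=K(t)$ and $tK(t)=P+O(t^{-2})$ at infinity. In particular $|K(t)|\le C/|t|$, and

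$$
\lim_{L\to\infty}\int_{-L}^{L}K(t-1)\,dt=0. \tag{A2}
$$

For $t>0$ let $\delta_P(t)=1-tK(t)/P\le1$, so that $\gamma(P)=2\int_0^\infty\delta_P$. Since $\tanh(Py)/P$ decreases strictly in $P$, the function $\delta_P$ increases strictly in $P$ from the integrable limit $\delta_0(t)=1-ty(t)$. Hence $\gamma$ is continuous and strictly increasing. It is positive, because

$$
\int_0^L\delta_0=\tfrac12L-\tfrac12(L^2-1)y(L)\longrightarrow0 .
$$

Direct calculation gives

$$
\delta_1(t)=\max(1-t^2,0),\qquad \delta_2(t)=\frac1{1+t^2},\qquad \delta_3(t)=\frac{8}{3(t^2+3)}\ \text{ for }t\ge1. \tag{A3}
$$

So $\gamma(2)=\pi$. Since $\delta_3\ge2/3$ on $(0,1)$, we also have $\gamma(3)\ge\frac43+\frac{16\pi}{9\sqrt3}>4$.

**Lemma A.** *(i) If $f$ is Lipschitz near $x$, then $D(x+2h,x)/h\to PH(x)$ as $h\to0$.*

*(ii) Suppose the support of $f$ is an interval. Every position outside it can be beaten. So can any endpoint at which $f$ has a finite one-sided limit.*

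*Proof.* (i) Use Eq. (A1) with $m=x+h$. We have $K(w/h)/h\to P/w$ and $|K(w/h)/h|\le C/|w|$. For $|w|$ below a small fixed cutoff, pair $w$ with $-w$. The Lipschitz condition then makes the integrand bounded. Beyond the cutoff, the integrand is at most a constant times $f(v)$, where $v=m+w$. Dominated convergence applies to both parts.

(ii) An outside position is beaten by the nearest endpoint, which every voter prefers. If $x$ is the left endpoint and $h>0$, then

$$
\frac{D(x+2h,x)}h=\int_{-1}^1f(x+h+ht)K(t)\,dt+\int_{2h}^\infty f(x+v)\frac{K(v/h-1)}h\,dv .
$$

The first term tends to zero because $K$ is odd. By Fatou's lemma, the second has lower limit at least $P\int_0^\infty f(x+v)\,dv/v>0$. The right endpoint is symmetric. ∎

### 2. Location of the Logarithmic Center

We prove Theorem 1. A log-concave density is bounded and has exponentially decaying tails. It is positive and locally Lipschitz on the interior $S$ of its support, and has one-sided limits at the endpoints. Thus $H$ is continuous on $S$, and $U'=-H$ there. Write

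$$
\frac{H(x)}{f(x)}=\int_0^\infty\left(\frac{f(x+w)}{f(x)}-\frac{f(x-w)}{f(x)}\right)\frac{dw}{w}.
$$

By log-concavity, the first ratio is nonincreasing in $x$ and the second is nondecreasing. If $H/f$ took the same value at $x<x'$, we would have $f(x+w)/f(x)=f(x'+w)/f(x')$ for almost all real $w$. Integration would give $f(x)=f(x')$, so $f$ would be periodic, which is impossible. Hence $H/f$ is strictly decreasing.

Next we compare $f$ with an exponential, as in proofs of Grünbaum's inequality [16]. Translate an arbitrary point of $S$ to $0$. The function

$$
\ell(v)=-\frac1v\ln\frac{f(v)}{f(0)} \tag{A4}
$$

is nondecreasing on $\mathbb R\setminus\{0\}$, with infinite values allowed. For any real $\lambda$,

$$
\frac{f(v)-f(0)e^{-\lambda v}}{v}\quad\text{has the sign of}\quad\lambda-\ell(v). \tag{A5}
$$

Take $\lambda=f(0)/(1-F(0))$ and define $a>0$ by $\lambda a=-\ln(1-F(0))$. Then $g(v)=f(0)e^{-\lambda v}\mathbf 1_{v>-a}$ has the same mass as $f$ on each side of $0$.

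Equality of the masses on the right, together with (A5), gives a point $z\in(0,\infty)$ with $\ell\le\lambda$ to its left and $\ell\ge\lambda$ to its right. Consequently, almost everywhere,

$$
(f-g)\left(\frac1v-\frac1z\right)\ge0\ \text{ for }v>0,\qquad (f-g)\left(\frac1v+\frac1a\right)\ge0\ \text{ for }v<0 .
$$

Integrating and using the equal masses, we obtain

$$
H(0)\ge\mathrm{p.v.}\!\int\frac{g(v)}v\,dv=-f(0)\,\mathrm{Ei}\bigl(-\ln(1-F(0))\bigr).
$$

So $H>0$ at every point of $S$ where $F<1-1/\mu$. By reflection, $H<0$ where $F>1/\mu$. It follows that $H$ has exactly one zero $x_*$ in $S$, and that this zero obeys the stated bounds.

The function $U$ is continuous on $\mathbb R$ and increases as one moves away from the support. Thus $x_*$ is its unique minimizer. Lemma A shows that every other position can be beaten. Finally, for $f(v)=e^{-v}\mathbf 1_{v>0}$ we have $H(x)=-e^{-x}\mathrm{Ei}(x)$, so $x_*=\xi$ and $F(x_*)=1-1/\mu$. ∎

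### 3. Threshold of $P$ for the Exponential Electorate

**Lemma B.** *Let $f(v)=e^{-v}\mathbf 1_{v>0}$. If $P\le P_*$, then $D(b,\xi)<0$ for all real $b\ne\xi$. If $P>P_*$, then $D(\xi+2h,\xi)>0$ for all small $h>0$.*

*Proof.* For $m,h>0$, Eq. (A1) gives

$$
e^mD(m+h,m-h)=\int_m^\infty e^{-w}K(w/h)\,dw-\int_0^m2\sinh w\;K(w/h)\,dw. \tag{A6}
$$

Substitute $K(w/h)=(Ph/w)(1-\delta_P(w/h))$, and use $\mathrm{Ei}(m)=\int_0^m2\sinh w\,dw/w-\int_m^\infty e^{-w}dw/w$. The result is

$$
\frac{e^m}{Ph}D(m+h,m-h)=A_1-A_2-\mathrm{Ei}(m), \tag{A7}
$$

where

$$
A_1=\int_0^m\frac{2\sinh w}{w}\,\delta_P(w/h)\,dw,\qquad A_2=\int_m^\infty\frac{e^{-w}}w\,\delta_P(w/h)\,dw .
$$

A challenger at $\xi+2h$ corresponds to $m=\xi+h$. As $h\to0$, we have $A_1/h\to\gamma(P)$, $A_2=O(h^2)$ and $\mathrm{Ei}(m)/h\to e^\xi/\xi=\gamma_*$. This proves the claim for $P>P_*$.

Now let $P\le P_*$. We will use the elementary bound

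$$
2\le\frac{2\sinh w}w\le2+\tfrac38w^2\qquad(0<w\le0.75). \tag{A8}
$$

*Large moves to the right: $m=\xi+h$ with $h\ge\xi$.* Put $k=K(m/h)>0$. Then $K(w/h)\le k$ for $w\ge m$, and $K(w/h)\ge k$ for $h^2/m\le w\le m$. The right side of Eq. (A6) is therefore at most

$$
k\bigl(2\cosh(h^2/m)-e^m\bigr)=ke^h\bigl(e^{-h\xi/m}+e^{-h-h^2/m}-\mu\bigr).
$$

Since $h/m\ge\frac12$, the two exponentials in parentheses sum to at most $\mu^{-1/2}+\mu^{-3/2}<1.41<\mu$. The challenger loses.

*Small moves to the right: $m=\xi+h$ with $0<h<\xi$.* Put $s=h/m\in(0,\frac12)$, so that $m=\xi/(1-s)<0.75$. Insert $e^w\ge\mu(1+w-\xi)$ into $\mathrm{Ei}(m)=\int_\xi^me^w\,dw/w$. This gives

$$
\frac{\mathrm{Ei}(m)}h\ge\mu+(\gamma_*-\mu)\frac{1-s}{s}\ln\frac1{1-s}
=\gamma_*-(\gamma_*-\mu)\sum_{n\ge1}\frac{s^n}{n(n+1)}\ge\gamma_*-1.51\,s. \tag{A9}
$$

In the last step, the sum is at most $2(1-\ln2)s<0.614\,s$, and $\gamma_*-\mu<2.445$.

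Let $p=\max(P,2)\in[2,P_*]$. By monotonicity and Eq. (A3),

$$
\delta_P\le\delta_p,\qquad \frac1{1+t^2}\le\delta_p(t)\le\min\left(1,\frac8{3t^2}\right).
$$

Also $\int_0^L\min(t^2,\frac83)\,dt\le\frac83(L-1)$ for $L\ge2$. With (A8), we get

$$
\frac{A_1}h\le2\int_0^{1/s}\delta_p\,dt+\frac38h^2\int_0^{1/s}t^2\delta_p\,dt\le\gamma(p)-2\arctan s+h^2\left(\frac1s-1\right).
$$

Here $2\arctan s\ge\frac{11}6s$ and $h^2(1/s-1)=sm\xi<0.28\,s$. Combining this with (A9),

$$
\frac{A_1-\mathrm{Ei}(m)}h\le\gamma(p)-\gamma_*-0.04\,s .
$$

If $P\ge2$, then $A_2\ge0$, so (A7) is negative. If $P<2$, then $\gamma(p)-\gamma_*=\pi-\gamma_*<-0.75$. For $t\ge2$ we have

$$
-\delta_P(t)\le-\delta_0(t)=\sum_{n\ge1}\frac{t^{-2n}}{2n+1}\le\frac1{2t^2}.
$$

Hence $-A_2/h\le h/(4m^2)=s(1-s)/(4\xi)<0.17$, and (A7) is again negative.

*Moves to the left.* A challenger at $\xi-2h$ corresponds to $m=\xi-h$, and we must show $D(m+h,m-h)>0$. If $h\ge\xi$, every voter is closer to $\xi$ and this is immediate. If $0<h<\xi$, then $\delta_P\le1$ gives

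$$
A_1-A_2-\mathrm{Ei}(m)\ge A_1+\int_m^\xi\frac{2\sinh w}w\,dw-A_3\ge2h+A_1-A_3,
$$

where $A_3=\int_\xi^\infty e^{-w}\delta_P(w/h)\,dw/w$. Note that $w/h>1$ in this integral.

If $P\ge1$, then $A_1\ge0$. Also $\delta_P(t)\le\delta_3(t)\le1/t$ for $t\ge1$, so $A_3\le he^{-\xi}/\xi<1.9h$.

If $P<1$, then $\delta_P\le\delta_1$, so $A_3\le0$. The positive part of $\delta_P$ has integral at most $2/3$. Because $\gamma(P)>0$, so does its negative part. By (A8), $A_1\ge-2.1\cdot\frac23h=-1.4h$.

In both cases $2h+A_1-A_3>0$. ∎

### 4. Reduction to the Exponential Electorate

We prove Theorem 2(a) by showing that a challenger does no better against $f$ than against a suitably scaled exponential, or its constant limit. After an affine change of coordinates, $x_*=0$ and the challenger is at $2$. We must show

$$
D(2,0)=\int f(v)K(v-1)\,dv<0 .
$$

This is clear if $f$ vanishes on $(1,\infty)$, so assume that it does not.

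*Step 1: the shape of $Z(v)=vK(v-1)$.* For $v=-2/x<0$,

$$
Z(v)=\frac2x\tanh\left(\frac P2\ln(1+x)\right).
$$

The hyperbolic tangent here is strictly concave in $x$ and vanishes at $x=0$. Hence $Z$ decreases strictly from $P$ to $0$ on $(-\infty,0]$. On $[0,1]$ we have $Z\le0$, and on $[1,2]$ the function $Z$ increases strictly from $0$.

For $v=2/x>2$ we have $Z=2\omega(x)/x$, where $\omega(x)=2\psi(1-x)-1$. The second derivative $\omega''(x)$ has the sign of $(P+1)(1-x)^P-(P-1)$. It is positive near $0$ and changes sign at most once on $(0,1)$. The same is then true of $x\omega'-\omega$, which vanishes at $0$ and has derivative $x\omega''$.

It follows that, for some $M\ge2$, the function $Z$ increases strictly on $[1,M]$ and decreases strictly to $P$ on $[M,\infty)$.

*Step 2: a family of exponentials.* For $z\in(1,M]$ put $\kappa=Z(z)$, and let $a$ be the other solution of $Z(a)=\kappa$. Thus $a<0$ if $\kappa<P$, and $a\ge M$ if $\kappa>P$. We set $a=\infty$ if $\kappa=P$, and $a=M$ if $z=M$. Then $\tau(z)=-1/a$ is continuous on $(1,M]$ and tends to $+\infty$ as $z\to1$. Define

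$$
g(v)=f(0)\,e^{-\xi\tau v}\,\mathbf 1_{\{1+\tau v>0\}} .
$$

If $\tau\ne0$, the substitution $v\mapsto\xi(1+\tau v)$ shows that $g$ is a multiple of an exponential density with endpoint $a$ and logarithmic center $0$. Step 1 gives two sign rules:

- Where $g>0$, the difference $Z(v)-\kappa$ has the sign of $v-z$.
- Where $g=0$, we have $(Z(v)-\kappa)/v\le0$.

*Step 3: the choice of $z$.* With $\ell$ as in Eq. (A4), take

$$
z=\sup\{z'\in(1,M]:\ \ell(z')\le\xi\tau(z')\}.
$$

The set is nonempty, since $\ell$ is bounded above just to the right of $1$. By monotonicity of $\ell$ and continuity of $\tau$, we have $\ell(v)\le\xi\tau(z)$ for $v<z$. If $z<M$, we also have $\ell(v)\ge\xi\tau(z)$ for $v>z$. If $z=M$, then $g$ vanishes for $v>z$.

By (A5), wherever $g>0$ the quotient $(f-g)/v$ is nonnegative for $v<z$ and nonpositive for $v>z$. Wherever $g=0$ we have $f-g\ge0$. The sign rules now give

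$$
\bigl(f(v)-g(v)\bigr)\left(K(v-1)-\frac\kappa v\right)=\frac{(f(v)-g(v))(Z(v)-\kappa)}v\le0\quad\text{a.e.} \tag{A10}
$$

*Step 4: integration.* If $\tau\ne0$, the principal values of $\int f/v$ and $\int g/v$ both vanish. So (A10) and Lemma B give

$$
D(2,0)\le\int g(v)K(v-1)\,dv<0 .
$$

If $\tau=0$, then $g$ is constant and $\kappa=P$. Integrate (A10) over $[-L,L]$ and let $L\to\infty$. By Eq. (A2) the terms containing $g$ tend to zero, so $D(2,0)$ equals the integral of (A10). That integral is strictly negative, since $f<g$ and $Z>P$ for large $v$. This proves part (a).

For part (b), fix $P>P_*$ and use Lemma B to choose $h>0$ with $D(\xi+2h,\xi)>0$. Truncate the exponential density to $[0,L]$ and normalize. As $L\to\infty$, the densities converge in $L^1$ and their Hilbert transforms converge pointwise on $(0,\infty)$. Each transform changes sign only at its logarithmic center $x_L$, so $x_L\to\xi$. For large $L$, the position $x_L+2h$ lies in $[0,L]$ and beats $x_L$. By Theorem 1, no position is unbeaten. Rescaling to $[0,1]$ completes the proof. ∎

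### 5. A Unimodal Electorate Without Pure Equilibrium

We prove Proposition 3. For $0<x<1$,

$$
H(x)=\mathrm{p.v.}\!\int_0^1\frac{du}{u^2-x}=-\frac{\operatorname{artanh}\sqrt x}{\sqrt x}<0 .
$$

By Lemma A, only the position $0$ could be unbeaten. We have

$$
D(2h,0)=\frac{\sqrt h}2\int_0^{1/h}t^{-1/2}K(t-1)\,dt ,
$$

so it suffices to show that the integral over $(0,\infty)$ is positive.

The representation $K(t)=\operatorname{sgn}(t)\int_0^1\mathbf 1_{\{s<|t|<1/s\}}K'(s)\,ds$ and Fubini's theorem give

$$
\int_0^\infty t^{-1/2}K(t-1)\,dt=2\int_0^1\varphi(s)K'(s)\,ds,\qquad \varphi(s)=\sqrt{1+1/s}-\sqrt{1+s}-\sqrt{1-s}.
$$

The same identity holds with $y$ in place of $K$. In that case the left side is $-\int_0^\infty\ln|1-2/u^2|\,du=0$, so $\int_0^1\varphi y'=0$.

Squaring shows that $\varphi(s)$ has the sign of $1-\sqrt s-2s^{3/2}$. Thus $\varphi$ changes sign once, from positive to negative. The ratio $K'/y'=P\operatorname{sech}^2(Py)$ is strictly decreasing on $(0,1)$. Hence $\int_0^1\varphi K'>0$. ∎

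### 6. Threshold of Polarization

We prove Theorem 4. Place the median at $0$ and, by symmetry, take $b>0$. Define

$$
\Delta(u)=\psi(|1-u|)+\psi(1+u)-1=\frac{1-|1-u^2|^P}{1+|1-u^2|^P+|1-u|^P+(1+u)^P},
$$

and put $T(u)=\Delta(u)/u^2$. The function $\Delta$ is positive for $0<u<\sqrt2$ and negative for $u>\sqrt2$. Pairing the voters at $\pm v$ gives $D(b,0)=2\int_0^\infty f(v)\Delta(b/v)\,dv$. By Eq. (A2),

$$
\int_0^\infty\Delta(b/v)\,dv=0. \tag{A11}
$$

Therefore

$$
D(b,0)=2b^2\int_0^\infty\frac{f(v)-f(0)}{v^2}\,T(b/v)\,dv. \tag{A12}
$$

The function $T$ is bounded, and near zero

$$
T(u)=\frac P4\left(1+\frac{2-P^2}4u^2+O(u^4)\right). \tag{A13}
$$

By dominated convergence, $D(b,0)/b^2\to PI(f)/2$ as $b\to0$. This proves part (a).

**Lemma C.** *If $P\ge\sqrt2$, then $T$ is strictly decreasing on $(0,\sqrt2)$.*

*Proof.* On $[1,\sqrt2)$, the numerator of $\Delta$ is positive and decreasing and its denominator is increasing. For $s=u^2\in(0,1)$, write $T=N/B$ with

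$$
N(s)=P\int_0^1(1-s\theta)^{P-1}d\theta,\qquad B(s)=1+(1-s)^P+(1-\sqrt s)^P+(1+\sqrt s)^P .
$$

The function $N$ is strictly decreasing. If $P\ge2$, then

$$
B'(s)=P\,\frac{(1+u)^{P-1}-(1-u)^{P-1}}{2u}-P(1-s)^{P-1}\ge0,
$$

and the claim follows.

If $\sqrt2\le P<2$, then $N$ is also concave, so $-N'/N\ge-N'(0)/N(0)=(P-1)/2$. The last two terms of $B$ sum to $2\sum_n\binom P{2n}s^n$, which has nonnegative coefficients. Hence $B''\ge P(P-1)$ and $B'\ge B'(0)=P(P-2)$. The function $G=B'+\frac{P-1}2B$ therefore satisfies

$$
G(0)=P^2-2\ge0,\qquad G'\ge\tfrac12P^2(P-1)>0 .
$$

So $B'/B>-(P-1)/2$ on $(0,1)$, and $N'/N-B'/B<0$. ∎

For part (b), suppose $I(f)\le0$. Then $f(0)>0$, and $v_1=\sup\{v\ge0:f(v)\ge f(0)\}$ is finite. We have $f\ge f(0)$ on $[0,v_1)$. On $(v_1,\infty)$, the density is nonincreasing and smaller than $f(0)$. Put $v_0=b/\sqrt2$, the point where $\Delta(b/v)$ turns from negative to positive.

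If $v_1>v_0$, put $\kappa=T(b/v_1)>0$. By Lemma C and the sign of $\Delta$, the product $(f(v)-f(0))(T(b/v)-\kappa)$ is nonpositive, and it is negative for $v>v_1$. Equation (A12) gives $D(b,0)<2b^2\kappa I(f)\le0$.

If $v_1\le v_0$, let $k$ be the right limit of $f$ at $v_0$. Then $f\ge k$ almost everywhere on $(0,v_0)$, and $f\le k$ on $(v_0,\infty)$. By Eq. (A11),

$$
D(b,0)=2\int_0^\infty(f(v)-k)\Delta(b/v)\,dv<0 .
$$

The inequality is strict because $f$ is not constant. This proves part (b).

For sharpness, let $f$ be proportional to $1$ on $|v|\le1$, to $2$ on $1<|v|\le2$, and to $0$ elsewhere. Then $I(f)=0$, while $\int_0^\infty(f(v)-f(0))v^{-4}dv=f(0)/4$. Equations (A12) and (A13) give

$$
D(b,0)=\frac{P(2-P^2)f(0)}{32}\,b^4+O(b^6),
$$

which is positive for small $b$ when $P<\sqrt2$. ∎

We now prove Corollary 5. For the electorate (3), centered at $0$,

$$
\frac{f(w)}{f(0)}=e^{-w^2/(2\sigma^2)}\cosh\frac{\alpha w}{2\sigma^2}\qquad(|w|\le\tfrac12).
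$$

Its logarithmic derivative is concave for $w\ge0$ and vanishes at $0$. So this is a two-camp electorate. The ratio $I(f)/f(0)$ is the left side of Eq. (5) minus $2$. It is continuous and strictly increasing in $\alpha$, negative at $\alpha=0$, and unbounded. Theorem 4 therefore gives the threshold.

With $\alpha=2\beta\sigma$ and $\sigma\to0$,

$$
\frac{\sigma I(f)}{f(0)}\longrightarrow j(\beta)=\int_0^\infty\frac{e^{-t^2/2}\cosh\beta t-1}{t^2}\,dt=\sqrt{\frac\pi2}\left(\beta\int_0^\beta e^{t^2/2}dt-e^{\beta^2/2}\right).
$$

The closed form follows from $j(0)=-\sqrt{\pi/2}$, $j'(0)=0$ and $j''(\beta)=\sqrt{\pi/2}\,e^{\beta^2/2}$. Since $j$ increases strictly through zero at $\beta_0$, we obtain $\alpha_c(\sigma)/\sigma\to2\beta_0$. ∎

### 7. Abstention and Identical Platforms

We prove Proposition 6. Fix red at $x$. Let $V(b)$ be blue's vote share, and let $V_0(b)$ be the share obtained when $u_A$ is replaced by the constant $Q$. Then $V(x)=V_0(x)$.

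For $b=x\pm\varepsilon$ we have $u_A\le Q$ for all voters, and $u_A=Q(1-\varepsilon)$ for those not between the candidates. Fatou's lemma gives

$$
\liminf_{\varepsilon\downarrow0}\frac{V(x\pm\varepsilon)-V_0(x\pm\varepsilon)}\varepsilon\ge\int_0^1\frac{Q\,u_R\,f}{(2u_R+Q+u_T)^2}\,dv>0. \tag{A14}
$$

In $V_0$, the probability of choosing blue is $1/(1+\rho(v)|v-b|^P)$, where $\rho=u_R+Q+u_T$. Because $z^2\psi''(z)$ is bounded, the second derivative of this probability in $b$ is at most $C/|v-b|^2$ in absolute value, uniformly in $\rho$.

At $v=x+\varepsilon t$, its second difference over $b=x-\varepsilon,\,x,\,x+\varepsilon$ is therefore bounded by $C'\min(1,t^{-2})$. This second difference tends to $\Delta(1/|t|)$, since $u_T$ is bounded near $x$. By dominated convergence and Eq. (A11),

$$
\frac{V_0(x+\varepsilon)+V_0(x-\varepsilon)-2V_0(x)}\varepsilon\longrightarrow f(x)\int_{-\infty}^\infty\Delta(1/|t|)\,dt=0 .
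$$

Together with (A14), this gives $V(x+\varepsilon)+V(x-\varepsilon)>2V(x)$ for all small $\varepsilon>0$. At least one of the two moves gains votes. ∎
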